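# Causal Discovery from Marginals under Independent Mechanisms

Claude

*Autonomous unpublished manuscript*

## Abstract

Information-theoretic causal discovery treats distributions as objects that can share information. The TOPIC framework assumes that the marginal distributions of the variables, viewed as such objects, obey d-separation. We ask which independences the marginals actually inherit from independent mechanisms. Even in a causally sufficient system, they behave like the observed nodes of a graph with hidden confounders. We construct this graph and prove that it gives a sound and complete criterion, both for Kolmogorov complexity and for variation across contexts. In the second setting it is exact for almost all priors in standard categorical and linear Gaussian families. We characterize the DAGs on which it agrees with d-separation. Finally, we show that under sparse mechanism shifts the marginals identify an explicit supergraph of the causal DAG, and in general nothing more.

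## 1 INTRODUCTION

Many systems are observed in many contexts, but only one variable at a time. A destructive assay measures different genes on different cells, and a census may publish a separate table for each attribute of a district. We then see how the marginal distributions vary together, but never see a joint distribution.

Marginals also appear in the foundations of causal discovery. Xu, Mameche and Vreeken [2025] define the algorithmic mutual information of two distributions $P_X,P_Y$ given a third, $P_Z$. Their Assumption 3.1 says that it vanishes exactly when $Z$ d-separates $X$ and $Y$, and their algorithm TOPIC adds and prunes edges on this basis. One half of this assumption is a faithfulness condition. The other half, taken literally, is a Markov condition for the marginals themselves. It holds for a chain $X\to Z\to Y$, where $P_Y$ is computed from $P_Z$ and an independent mechanism. Does it hold in general, and if not, what replaces it?

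In this work, we answer this question for every DAG. The answer depends on *bottlenecks*, which are nodes through which all of their own ancestors must pass to reach a target. Only the marginal of a bottleneck can stand in for the mechanisms above it. Elsewhere, information also travels in the dependence between variables, which no marginal records.

Bottlenecks define a graph with latent nodes whose d-separations are exactly the independences of the marginals. They also define a *closure* of the causal DAG, which is exactly what marginals identify under sparse shifts. In random DAGs on $p$ nodes, the closure has almost all parent sets correct up to average degree $\frac12\log p$, and this threshold is sharp.

## 2 PRELIMINARIES

We begin with the model and the two notions of independence that we study.

### 2.1 Problem Setup

Let $G$ be a DAG on $V=\{1,\dots,p\}$. We write $\mathrm{pa}(v)$ for the parents of $v$ and $\mathrm{an}(v)$ for its ancestors, *including* $v$. Each variable $X_v$ takes values in a standard Borel space. It is drawn given its parents from a Markov kernel $\theta_v$, its *mechanism*. There are no hidden variables.

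Let $\mu_v$ be the marginal distribution of $X_v$. For $A\subseteq V$, we write $\mu_A=(\mu_v)_{v\in A}$ for the *list* of marginals, which does not include their joint distribution. The sets $A,B,S\subseteq V$ are always disjoint.

### 2.2 Independence of Marginals

In the *homogeneous* setting, a model has finite state spaces and rational probability tables, so mechanisms and marginals are strings. We consider families of models indexed by $n$, with state spaces computable from $n$. Let $K$ be prefix complexity given $n$, and put
$$I(x;y\mid z)=K(x,z)+K(y,z)-K(x,y,z)-K(z).$$
This agrees with the definition of Xu et al. up to logarithmic terms. Independence means $I\stackrel{+}{=}0$, where the plus sign hides a constant that does not depend on $n$.

In the *heterogeneous* setting, the mechanisms are drawn anew in each context. The marginals are then random, and independence means ordinary conditional independence.

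**Assumption 2.1.** *[Independent Mechanisms] In the homogeneous setting, $K(\theta_1,\dots,\theta_p)\stackrel{+}{=}\sum_vK(\theta_v)$. In the heterogeneous setting, $\theta_1,\dots,\theta_p$ are mutually independent.*

## 3 FRAMEWORK

Consider the binary diamond with edges $1\to2\to4$ and $1\to3\to4$, where $X_4=X_2X_3$. Write $m_v=P(X_v=1)$ and $\delta_v=P(X_v=1\mid X_1=1)-P(X_v=1\mid X_1=0)$. Then
$$m_4=m_2m_3+m_1(1-m_1)\,\delta_2\delta_3 .$$
The marginal of $X_1$ acts directly on that of $X_4$, although $G$ has no such edge. The mechanisms of $X_2$ and $X_3$ also act on it, through quantities that their own marginals do not reveal. We now describe both effects in general.

### 3.1 Bottlenecks

**Definition 3.1.** *A node $s\in\mathrm{an}(v)\setminus\{v\}$ is a* bottleneck *of $v$ if every directed path from $\mathrm{an}(s)$ to $v$ contains $s$. Let $\mathrm{bn}(v)$ be the set of bottlenecks of $v$. Let $\mathrm{bn}^*(v)$ consist of those that are not ancestors of another bottleneck of $v$. The nodes* exposed *to $v$ are*
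$$\mathrm{ex}(v)=\mathrm{an}(v)\setminus\bigcup_{s\in \mathrm{bn}(v)}\mathrm{an}(s).$$

Every node is exposed to itself, and a source is a bottleneck of each of its proper descendants. In the diamond, $\mathrm{bn}^*(4)=\{1\}$ and $\mathrm{ex}(4)=\{2,3,4\}$.

### 3.2 Separation

**Definition 3.2.** *The* marginal graph *$H$ of $G$ has nodes $\theta_v$ and $\mu_v$ for $v\in V$, and edges*
$$\theta_u\to\mu_v\quad(u\in\mathrm{ex}(v)),\qquad \mu_s\to\mu_v\quad(s\in\mathrm{bn}^*(v)).$$
*We say that $S$* separates *$A$ and $B$ in $H$ if $\mu_S$ d-separates $\mu_A$ and $\mu_B$.*

**Theorem 3.3.** *[Soundness] Under Assumption 2.1, in either setting, if $S$ separates $A$ and $B$ in $H$, then $\mu_A$ and $\mu_B$ are independent given $\mu_S$.*

The proof, in Appendix A.2, shows that each marginal is a function of its parents in $H$. A mechanism with several children in $H$ is thus a hidden confounder. Section 4 shows that no further independences hold in general. We first compare the criterion with d-separation in $G$.

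**Theorem 3.4.** *[Markov Graphs] Separation in $H$ implies d-separation in $G$. The two coincide if and only if*

1. *$\mathrm{bn}^*(v)\subseteq\mathrm{pa}(v)$ for every $v$, and*
2. *any distinct $v,w$ with $\mathrm{ex}(v)\cap\mathrm{ex}(w)\ne\emptyset$ are adjacent in $G$.*

*Otherwise, some two nonadjacent nodes of $G$ are separated in $H$ by no set at all.*

We prove this in Appendix A.3. The conditions hold for complete DAGs, and whenever any two nodes are joined by at most one directed path. The diamond violates the first. The graph in which $1\to2$, and both $1$ and $2$ are parents of both $3$ and $4$, violates the second.

### 3.3 Closure

The *closure* $\bar G$ is the DAG in which $v$ has parents $\mathrm{bn}^*(v)\cup\mathrm{ex}(v)\setminus\{v\}$. It contains $G$, has the same ancestral relations, and is its own closure (Appendix A.1). Its additional edges can be used without leaving a trace in any intermediate marginal.

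**Theorem 3.5.** *[Simulation] Fix the state spaces. There are distributions $\nu_v$ such that every model on $\bar G$ with marginals $\mu_v$ has a counterpart on $G$ with marginals $\mu_v\otimes\nu_v$. The new mechanism at $v$ depends only on the old mechanism at $v$. Finite state spaces remain finite.*

The proof, in Appendix B.1, sends the value of each missing parent through $G$ in secret shares. A node that is not a bottleneck can be bypassed by a key, so it can forward a share in encrypted form.

## 4 INSTANTIATION

We now show that the marginal graph is exact in both domains, and derive what can be learned from it.

### 4.1 Homogeneous Domain

**Theorem 4.1.** *[Algorithmic Completeness] Every DAG has a family of models satisfying Assumption 2.1 in which*
$$I(\mu_A;\mu_B\mid\mu_S)\stackrel{+}{\ge}n$$
*for all $A,B,S$ such that $S$ does not separate $A$ and $B$ in $H$.*

The proof is in Appendix B.2. It follows that independent mechanisms imply the Markov half of the assumption of Xu et al. exactly on the graphs of Theorem 3.4. On every other graph, there are models in which two nonadjacent marginals share unboundedly many bits, whichever other marginals we condition on. Pruning by such independences then keeps a false edge, even if the topological order is known.

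### 4.2 Heterogeneous Domain

Following Perry et al. [2022] and Xu et al. [2025], we let each context shift a random subset of the mechanisms.

**Assumption 4.2.** *[Visible Sparse Shifts] Independently for each $v$, the mechanism $\theta_v$ is redrawn with probability $q_v\in(0,1)$ and otherwise equals a fixed baseline. Given any set of redrawn nodes that meets $\mathrm{an}(v)$, the law of $\mu_v$ has no atom.*

**Assumption 4.3.** *[Marginal Faithfulness] If $\mu_A$ and $\mu_B$ are independent given $\mu_S$, then $S$ separates $A$ and $B$ in $H$.*

Both assumptions are generic in two standard families.

- **Categorical.** The state spaces are any finite sets with at least two elements. A redrawn table has independent Dirichlet rows.
- **Linear Gaussian.** Here $X_v=\sum_{y\in\mathrm{pa}(v)}\beta_{vy}X_y+N_v$ with $N_v\sim\mathcal N(0,\omega_v)$. A redrawn mechanism has independent Gaussian coefficients and an independent gamma-distributed variance.

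Each row, coefficient and variance has its own hyperparameters.

**Theorem 4.4.** *[Generic Completeness] Fix any DAG and either family. For Lebesgue-almost all hyperparameters, Assumption 4.3 holds if all mechanisms are redrawn in every context. For the same hyperparameters, Assumptions 4.2 and 4.3 both hold for almost every baseline and almost every $q\in(0,1)^p$.*

We prove this in Appendix C.1 by concentrating the prior and studying the Jacobian of the marginals. The dependences predicted by $H$ are therefore typical, even for binary variables and for linear additive noise models.

This leads to a correct search in topological order that uses only marginals.

1. Declare $u$ an ancestor of $v$ if, almost surely, $\mu_v$ differs from its unique atom whenever $\mu_u$ does.
2. For each $v$ and each proper ancestor $u$, keep $u\to v$ unless $\mu_u$ and $\mu_v$ are independent given $\mu_{\mathrm{an}(v)\setminus\{u,v\}}$.

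**Theorem 4.5.** *[Identifiability] Under Assumptions 2.1, 4.2 and 4.3, this procedure returns $\bar G$ using at most $\binom p2$ independence tests.*

*Conversely, let $G$ and $G'$ have the same closure. Then there are finite-state models on $G$ and $G'$ that satisfy these assumptions and have the same shift targets and marginals in every context. Almost surely, their joint distributions within a context are faithful to $G$ and $G'$, respectively.*

The proof is in Appendix C.2. Under these assumptions, marginals distinguish two DAGs if and only if their closures differ. The negative part applies to every method, including those that do not test independence.

## 5 RELATED WORK

Earlier work studies either independence between distributions or inference from aggregated data. To our knowledge, neither line gives a complete criterion for the marginals of a general DAG.

**Independent Mechanisms.** Janzing and Schölkopf [2010] introduce algorithmic independence of mechanisms and a Markov condition for strings. Steudel et al. [2010] derive Markov conditions from functional models for submodular information measures. Theorem 3.3 applies their argument once the graph $H$ is known. Huang et al. [2020], Perry et al. [2022] and Guo et al. [2023] use independent changes across contexts, but observe variables jointly. Dawid and Lauritzen [1993] study independence between random marginal tables through hyper Markov laws. Their tables are joint distributions on overlapping sets in a decomposable graph.

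**Aggregated Data.** Closest to our question, Chu et al. [2003] show that summing variables over cells can destroy conditional independence. They give sufficient conditions for preserving it, covering linear models and singly connected binary networks. Zhu et al. [2024] show that aggregation can create confounding. Liu and Chen [2026] study discovery from marginal tables of finite batches that share their rows, and Sturma et al. [2023] treat unpaired linear latent models. In our setting the marginals are exact and all variation comes from the mechanisms. Chevalley et al. [2025] read causal order from marginal shifts with known targets, and Step 1 of our procedure uses the same idea.

**Proof Techniques.** Theorem 4.4 is an analogue for marginals of the generic faithfulness theorem of Meek [1995]. Its shortest-path step is a standard argument from matroid theory. The shares and keys in Theorem 3.5 are adapted from private message transmission [Dolev et al., 1993, Jain, 2004].

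## 6 RANDOM GRAPHS

To measure how much is lost by observing only marginals, we consider the Erdős–Rényi DAGs commonly used as benchmarks. Each edge $u\to v$ with $u<v$ is present independently with probability $c/p$. Call a node *inflated* if it has more parents in $\bar G$ than in $G$.

**Theorem 6.1.** *The expected number of inflated nodes is at most $e^{2c}$. If $c=\gamma\log p$ for a fixed $\gamma>0$, their expected fraction converges to $\max\{0,\,1-1/(2\gamma)\}$.*

The proof is in Appendix D. At bounded average degree, our procedure therefore gets only a bounded expected number of parent sets wrong, however large the graph. Beyond $\frac12\log p$, a positive fraction of the parent sets cannot be identified.

## 7 CONCLUSION

Under independent mechanisms, the marginals of a causal model follow a latent-variable graph determined by its bottlenecks. This graph gives all of their guaranteed independences, and the associated closure gives all that they identify under sparse shifts.

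**Limitations.** Our results concern exact marginals and, in the heterogeneous setting, their exact law across contexts. We give no finite-sample guarantees or experiments. The negative part of Theorem 4.5 ranges over all models satisfying its assumptions, so a fixed parametric family may identify more. We address the assumption of Xu et al. as a statement about marginals. Their implemented score uses paired samples, and our results do not assess it.

**Future Work.** It remains to determine how many contexts and samples are needed to learn $\bar G$, and to extend the criterion to joint marginals on overlapping sets of variables.

## A Theory for the Marginal Graph

We use three standard facts.

- **(F1)** Conditional independence and d-separation satisfy the semi-graphoid axioms. Fix a topological order of a DAG. These axioms derive all of its d-separations from the statements that each node is independent of its earlier nonparents given its parents [Verma and Pearl, 1988].
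- **(F2)** Two nodes are d-connected given $S$ if and only if some walk between them has all its colliders in $S$ and all its noncolliders outside $S$ [Shachter, 1998]. We call such a walk *open*.
- **(F3)** Prefix complexity satisfies $I(x;y\mid z)\stackrel{+}{\ge}0$ [Shen et al., 2017]. Since $I$ obeys the chain rule, the relation $I\stackrel{+}{=}0$ satisfies the semi-graphoid axioms.

### A.1 Properties of Bottlenecks

For $S\subseteq V$, put
$$\mathrm{ex}_S(v)=\mathrm{an}(v)\setminus\bigcup_{s\in \mathrm{bn}(v)\cap S}\mathrm{an}(s),$$
so that $\mathrm{ex}(v)=\mathrm{ex}_V(v)\subseteq\mathrm{ex}_S(v)$.

**Lemma A.1.**

*(a) If $s\in\mathrm{bn}(v)$, $w\in\mathrm{an}(v)\setminus\mathrm{an}(s)$ and $\mathrm{an}(w)\cap\mathrm{an}(s)\ne\emptyset$, then $s\in\mathrm{bn}(w)$.*

*(b) If $s\in\mathrm{bn}(t)$ and $t\in\mathrm{bn}(v)$, then $s\in\mathrm{bn}(v)$.*

*(c) If $u\in\mathrm{ex}_S(v)$, $u\in\mathrm{an}(w)$ and $w\in\mathrm{an}(v)$, then $w\in\mathrm{ex}_S(v)$.*

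*(d) The sets $\mathrm{an}(s)$, $s\in\mathrm{bn}^*(v)$, are disjoint. Every parent of a node in $\mathrm{ex}(v)$ lies in $\mathrm{ex}(v)\cup\mathrm{bn}^*(v)$.*

*Proof.* (a) There is a directed path from $\mathrm{an}(s)$ to $w$. Extend any such path to $v$. The extension contains $s$, and $s$ comes before $w$ because $w\notin\mathrm{an}(s)$.

(b) A directed path from $\mathrm{an}(s)$ to $v$ contains $t$, and its part up to $t$ contains $s$.

(c) If $w\in\mathrm{an}(s)$, then also $u\in\mathrm{an}(s)$.

(d) Suppose distinct $s,t\in\mathrm{bn}^*(v)$ share an ancestor. Since $t\notin\mathrm{an}(s)$, part (a) gives $s\in\mathrm{an}(t)$, a contradiction. Now let $x\to w$ with $w\in\mathrm{ex}(v)$ and $x\notin\mathrm{ex}(v)$. Then $x\in\mathrm{an}(s)$ for some $s\in\mathrm{bn}^*(v)$. By (a), $s\in\mathrm{bn}(w)$, so $x=s$. □

By (d), $G\subseteq\bar G$, and the two graphs clearly have the same ancestors. Every bottleneck in $\bar G$ is therefore one in $G$. Conversely, let $s\in\mathrm{bn}(v)$ in $G$. A path in $\bar G$ from $\mathrm{an}(s)$ to $v$ that avoids $s$ would have an edge $x\to w$ with $x\in\mathrm{an}(s)\setminus\{s\}$ and $w\in\mathrm{an}(v)\setminus\mathrm{an}(s)$. By (a), $s\in\mathrm{bn}(w)$. Thus $x\notin\mathrm{ex}(w)\cup\mathrm{bn}^*(w)$, a contradiction. Hence $\bar G$ is its own closure.

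**Lemma A.2.** *[Chains] Suppose $S$ does not separate $a$ and $b$ in $H$. Then there are distinct nodes $v_0=a$, $v_1,\dots,v_{k-1}\in S$, $v_k=b$, and nodes $u_1,\dots,u_k$, such that for each $i$:*

1. *$H$ has directed paths from $\theta_{u_i}$ to $\mu_{v_{i-1}}$ and to $\mu_{v_i}$ with no interior node in $\mu_S$;*
2. *$u_i\in\mathrm{ex}_S(v_{i-1})\cap\mathrm{ex}_S(v_i)$.*

*Proof.* Cut an open walk at its colliders. Each piece consists of two directed paths, one possibly trivial, from a common top node. The top is either some $\theta_u$, or some $\mu_u$ with $u\notin S$. In the second case, prepend $\theta_u\to\mu_u$ to both paths. Deleting the pieces between repeated colliders gives the first claim.

For the second, we show by induction on length that such a path from $\theta_u$ to $\mu_v$ implies $u\in\mathrm{ex}_S(v)$. For a single edge, $u\in\mathrm{ex}(v)$. Otherwise, the last edge is $\mu_t\to\mu_v$ with $t\in\mathrm{bn}^*(v)\setminus S$, and $u\in\mathrm{ex}_S(t)$ by induction. Suppose $u\in\mathrm{an}(s)$ for some $s\in\mathrm{bn}(v)\cap S$. Then $s\ne t$, so $t\notin\mathrm{an}(s)$. Lemma A.1(a) gives $s\in\mathrm{bn}(t)$, contradicting $u\in\mathrm{ex}_S(t)$. □

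### A.2 Proof of Theorem 3.3

By Lemma A.1(d), the variables $X_s$, $s\in\mathrm{bn}^*(v)$, have disjoint ancestor sets. For fixed mechanisms, their joint law is therefore the product of their marginals. By the same lemma, the variables in $\mathrm{ex}(v)$ are generated from them using only the mechanisms in $\mathrm{ex}(v)$. Hence
$$\mu_v=F_v\big(\theta_{\mathrm{ex}(v)},\mu_{\mathrm{bn}^*(v)}\big),$$
where $F_v$ is measurable, and computable for rational tables.

Order $H$ with all mechanisms first. Each marginal is a function of its parents, so it is independent of all earlier nodes given them. Each mechanism is independent of the earlier ones by Assumption 2.1. In the homogeneous case, this holds because the terms $I(\theta_u;\theta_1,\dots,\theta_{u-1})$ are nonnegative and sum to zero, up to constants. Now apply (F1) and (F3). □

### A.3 Proof of Theorem 3.4

**Separation in $H$ implies d-separation in $G$.** Take a directed path from $u$ to $v$ in $G$ with no node in $S$, except possibly $v$. If $u\in\mathrm{ex}(v)$, then $\theta_u\to\mu_v$ in $H$. Otherwise, the path contains some $s\in\mathrm{bn}^*(v)$, and $\mu_s\to\mu_v$ in $H$. By induction, $H$ has a directed path from $\theta_u$ to $\mu_v$ with no interior node in $\mu_S$. Applying this to both halves of each piece of an open walk in $G$ gives an open walk in $H$.

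**Necessity.** If a condition fails, two nonadjacent nodes of $G$ have marginals that are adjacent in $H$ or share a parent $\theta_u$. No set separates them in $H$. In $G$, the parents of the later node d-separate them.

**Sufficiency.** Fix a topological order and a node $v$, and let $S=\mathrm{pa}(v)$. By (F1), it suffices to separate $v$ in $H$ from each earlier $b\notin S$. We need two observations.

First, $x\in\mathrm{ex}(v)$ implies $\mathrm{ex}_S(x)\subseteq\mathrm{ex}(v)$. Indeed, any $u\in\mathrm{an}(x)\setminus\mathrm{ex}(v)$ lies in $\mathrm{an}(s)$ for some $s\in\mathrm{bn}^*(v)\subseteq S$, and $s\in\mathrm{bn}(x)$ by Lemma A.1(a).

Second, if $x$ is earlier than $v$ and some $u$ lies in $\mathrm{ex}_S(x)\cap\mathrm{ex}(v)$, then $x\in S\cap\mathrm{ex}(v)$. To see this, let $t$ be the first node of $\{x\}\cup\mathrm{bn}(x)$ with $u\in\mathrm{an}(t)$. Lemma A.1(b) gives $u\in\mathrm{ex}(t)$. By condition 2, $t$ is adjacent to $v$, so $t\in S$. Since $u\in\mathrm{ex}_S(x)$, this forces $t=x$. Lemma A.1(c) gives $x\in\mathrm{ex}(v)$.

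Applied alternately along a chain from $v$ as in Lemma A.2, these observations put every $v_i$ with $i\ge1$ in $S$. No chain can therefore end at $b$. □

## B Theory for the Homogeneous Domain

### B.1 Proof of Theorem 3.5

A node *stores* a value if its variable has an auxiliary coordinate containing it. Its children can then read that value.

**Lemma B.1.** *[Private Transmission] Let $u\in\mathrm{ex}(v)\setminus\{v\}$, and let $m$ be a value available to the mechanism of $u$. We can add auxiliary coordinates so that the mechanism of $v$ can compute $m$, while those stored at any one node have a fixed law given $m$. The same holds if $u\in\mathrm{bn}^*(v)$ and $m$ is a function of $X_u$.*

*Proof.* Encode $m$ in the group $\{0,1\}^\ell$, with $\ell$ finite or countably infinite. Node $u$ draws shares $m_s$, $s\in V\setminus\{v\}$, uniformly subject to $\sum_sm_s=m$. Fix a directed path $P$ from $u$ to $v$. In what follows, $v$ only reads values and stores nothing.

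If $s\notin P$, the nodes of $P$ store $m_s$.

If $s\in P$, then $u\in\mathrm{an}(s)$, so $s\notin\mathrm{bn}(v)$. Hence some $w\in\mathrm{an}(s)\setminus\{s\}$ has a directed path to $v$ that avoids $s$. Node $w$ draws a uniform key $k_s$. The key is stored along that path, and along a path from $w$ to $s$, but not at $s$. The nodes of $P$ before $s$ store $m_s$. Node $s$ and the later nodes of $P$ store $m_s+k_s$.

In either case $v$ recovers $m_s$, so it recovers $m$. What a node $s$ stores is a function of the shares and keys with index different from $s$, and possibly of $m_s+k_s$. Given $m$, these are jointly uniform.

Finally, let $u\in\mathrm{bn}^*(v)$. The node after $u$ on a path to $v$ lies in $\mathrm{ex}(v)$, by the disjointness in Lemma A.1(d). It reads $m$ and, unless it is $v$, transmits it as above. □

To prove Theorem 3.5, transmit $X_u$ to $v$ for every edge $u\to v$ of $\bar G$ that is missing from $G$, using independent randomness each time. Each node decodes its parents in $\bar G$ and applies its old mechanism. The original coordinates keep their joint law. Given all of them, the auxiliary coordinates at $v$ have a fixed law $\nu_v$. □

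### B.2 Proof of Theorem 4.1

By (F3) and the chain rule, it suffices to treat singletons $A=\{a\}$ and $B=\{b\}$. For each unseparated triple $(a,b,S)$, take a chain from Lemma A.2 and new strings $z_1,\dots,z_k\in\{0,1\}^n$. Write $z_i$ into the mechanism of $u_i$.

Each variable $X_v$ has a deterministic *label* $y_v$, which is a list of strings. Send $z_i$ along its two paths in $H$, using Lemma B.1 for each edge between distinct nodes. Interior nodes, which are outside $S$, append $z_i$ to their labels. In addition, $a$ appends $z_1$, $b$ appends $z_k$, and $v_i$ appends $z_i+z_{i+1}$ for $0<i<k$. Doing this for all triples gives
$$\mu_v=\delta_{y_v}\otimes\nu_v,$$
where $\nu_v$ is computable from $n$.

Let $N$ be the total number of strings, which depends only on $G$. Choose their list $z$ with $K(z)\ge Nn$. If a binary matrix $L$ of rank $r$ acts on this list, then $K(Lz)\stackrel{+}{=}rn$. This is because $r$ strings determine $Lz$, and $N-r$ further strings then determine $z$.

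Each mechanism is computable from its own strings. Together, the mechanisms determine the labels and hence $z$. Thus $\sum_vK(\theta_v)\stackrel{+}{\le}Nn\stackrel{+}{\le}K(\theta_1,\dots,\theta_p)$, and subadditivity gives Assumption 2.1.

Up to a constant, $I(\mu_a;\mu_b\mid\mu_S)$ is $n$ times
$$\operatorname{rk}(y_a,y_S)+\operatorname{rk}(y_b,y_S)-\operatorname{rk}(y_a,y_b,y_S)-\operatorname{rk}(y_S).$$
Different triples use different strings, so this is a sum of one term per triple. Each term is nonnegative by submodularity of rank. The term of $(a,b,S)$ itself is $k+k-k-(k-1)=1$. □

## C Theory for the Heterogeneous Domain

### C.1 Proof of Theorem 4.4

There are finitely many triples, and dependence of a pair implies dependence of any sets containing it. We therefore fix $a,b$ that $S$ does not separate in $H$. We start with binary and Gaussian models, whose marginals are described by the scalars $m_v=P(X_v=1)$ and $m_v=\operatorname{Var}X_v$. Let $J$ be the Jacobian of $(m_v)_{v\in V}$, with one column for each scalar parameter.

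**Lemma C.1.** *For almost all parameters:*

- *(J1) For a parameter $r$ of node $u$, $J_{vr}\ne0$ if and only if $u\in\mathrm{an}(v)$.*
- *(J2) If $u$ is a proper ancestor of $v$ and $u\notin\mathrm{bn}(v)$, then rows $u$ and $v$ are not proportional on the parameters of $u$.*

*Proof.* The entries for $u\notin\mathrm{an}(v)$ vanish identically. Each remaining claim asks for a polynomial to be nonzero, so one witness for each suffices. For (J2), take a directed path from $\mathrm{an}(u)$ to $v$ that avoids $u$. Let $w$ be its last node in $\mathrm{an}(u)$, and let $Q$ be its part from $w$ onward.

**Binary case.** For the parameter $r=\theta_u(1\mid\pi)$, we have $J_{vr}=P(X_{\mathrm{pa}(u)}=\pi)\,e_v(\pi)$, where
$$e_v(\pi)=P(X_v=1\mid X_u=1,\pi)-P(X_v=1\mid X_u=0,\pi).$$
In particular $e_u=1$. For (J1), copy $X_u$ along a path to $v$ and let all other variables be fair coins.

For (J2), take a shortest directed path from $w$ to $u$. It contains exactly one parent $y$ of $u$. Also take a path from $u$ to $v$, and let $z$ be its first node on $Q$. Copy $X_w$ along the first path to $y$, and along $Q$ up to the node before $z$. Copy $X_u$ along the second path up to the node before $z$. Let $X_z$ be the product of its two inputs, and copy it on to $v$. All other variables, including $X_w$ and $X_u$, are fair coins. Every $\pi$ then has positive probability, and $e_v(\pi)=\pi_y$ is not constant.

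**Gaussian case.** Take all parameters positive. Let $\tau_{vu}$ be the total effect of $u$ on $v$, with $\tau_{uu}=1$, and let $\Sigma$ be the covariance matrix. Then
$$\frac{\partial m_v}{\partial\omega_u}=\tau_{vu}^2,\qquad \frac{\partial m_v}{\partial\beta_{uy}}=2\tau_{vu}\Sigma_{yv},$$
which gives (J1). Proportionality would require, for every parent $y$ of $u$,
$$0=\Sigma_{yv}-\tau_{vu}\Sigma_{yu}=\sum_x\omega_x\tau_{yx}(\tau_{vx}-\tau_{vu}\tau_{ux}).$$
The bracket is the total weight of the paths from $x$ to $v$ that avoid $u$. All terms are therefore nonnegative. The term $x=w$ is positive for a parent $y$ with $w\in\mathrm{an}(y)$. □

Write $aS$ for $\{a\}\cup S$.

**Lemma C.2.** *Under (J1) and (J2), some positive diagonal matrix $D$ satisfies $\det (JDJ^\top)_{aS,bS}\ne0$.*

*Proof.* Choose one parameter of each $s\in S$ as its *pivot*. By (J1), the submatrix on the rows $S$ and the pivots is triangular and invertible. For $v\in S\cup\{a,b\}$, subtract from the row $J_v$ a combination of the rows of its proper ancestors in $S$, so that the result $\rho_v$ vanishes at the pivots of $S\setminus\{v\}$. Inverting these operations gives
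$$J_v=\rho_v+\sum_{s\in S\cap\mathrm{an}(v)\setminus\{v\}}d_{vs}\,\rho_s. \tag{1}$$
Each $\rho_v$ is supported on the parameters of $\mathrm{an}(v)$. On the parameters of $v$ it equals $J_v$, so it is nonzero at all of them.

Form a bipartite graph by joining row $v$ to column $r$ whenever $\rho_v(r)\ne0$. We claim that *if $u\in\mathrm{ex}_S(v)$, then every parameter of $u$ lies in the component of row $v$.*

This is clear for $u=v$, and we continue in reverse topological order. On the parameters of $u$, the only terms of (1) that can be nonzero are $\rho_v$ and the $\rho_s$ with $u\in\mathrm{an}(s)$. Each such $s\ne u$ lies in $\mathrm{ex}_S(v)$ by Lemma A.1(c). By induction, its pivot, and hence its row, lies in the component of $v$. There are two cases.

- If $u\notin S$, then (J1) and (1) show that each parameter of $u$ is joined to one of these rows.
- If $u\in S$, then $u\notin\mathrm{bn}(v)$ because $u\in\mathrm{ex}_S(v)$. By (J2), $J_v-d_{vu}\rho_u$ is nonzero at some parameter of $u$. By (1), that parameter lies in the component of $v$. So does row $u$, and with it every parameter of $u$.

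This proves the claim. By Lemma A.2, rows $a$ and $b$ are connected. Take a shortest path
$$a=s_0,\ r_1,\ s_1,\ \dots,\ r_l,\ s_l=b.$$
Pivots have degree one, so no $r_i$ is a pivot. Let $C$ consist of $r_1,\dots,r_l$ and the pivots of $S\setminus\{s_1,\dots,s_{l-1}\}$. Expanding $\det\rho_{aS,C}$ along its pivot columns leaves a bidiagonal matrix with nonzero diagonal, since a shortest path has no chords. Our row operations preserve this determinant, so $\det J_{aS,C}\ne0$. Likewise $\det J_{bS,C}\neq0$. By the Cauchy–Binet formula,
$$\det (JDJ^\top)_{aS,bS}=\sum_{|C'|=|S|+1}\det J_{aS,C'}\,\det J_{bS,C'}\prod_{r\in C'}D_{rr}$$
is a nonzero polynomial in $D$. □

We now pass from the Jacobian to the priors.

**One dependent prior.** Let $\Psi$ replace one row of each table $\theta_v$ by $\mu_v$, or each $\omega_v$ by $m_v$. Solving in topological order shows that $\Psi$ is a diffeomorphism from the open parameter space onto its image. So the marginals have a joint density $f$ when all mechanisms are redrawn. Their conditional independence is equivalent to
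$$f_{abS}\,f_S-f_{aS}\,f_{bS}=0\quad\text{almost everywhere}. \tag{2}$$

Choose an interior point $\theta^*$ as in Lemma C.1, and $D$ as in Lemma C.2. Give each parameter $r$ its beta, Gaussian or gamma prior with mean $\theta^*_r$ and variance $D_{rr}/t$. By Stirling's formula, the density of $\sqrt t(\theta-\theta^*)$ converges locally uniformly to that of $\mathcal N(0,D)$ as $t\to\infty$. A change of variables by $\Psi$ and Scheffé's lemma give
$$\sqrt t\,(m-m^*)\longrightarrow\mathcal N(0,JDJ^\top)\quad\text{in total variation}.$$
Identity (2) passes to such limits, by taking a subsequence along which all four densities converge almost everywhere. The limit violates it by Lemma C.2. Hence (2) fails for some $t$.

**Larger state spaces.** Split each state space into two nonempty classes. Let $\theta^*$ choose the class by the binary model above, applied to the classes of the parents, and then choose uniformly within the class. Give row $(u,\pi)$ the Dirichlet prior with parameter $t\,c_{u\pi}\theta_u^*(\cdot\mid\pi)$, where $c_{u\pi}>0$. The rescaled marginals again have a Gaussian limit in total variation.

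In a Dirichlet row, the class mass is independent of the proportions within the classes. To first order at $\theta^*$, perturbing those proportions at $u$ changes only the within-class proportions of $\mu_u$. Perturbing the class mass changes only the class masses of the marginals. In the limit, the within-class parts are therefore independent across nodes and independent of all class masses.

The class masses have limiting covariance $JDJ^\top$, with the binary Jacobian $J$. Each $D_{rr}$ is a positive combination of the values $1/c_{u\pi}$ over the rows $\pi$ in the corresponding parent classes, so it can take any positive value. Thus (2) again fails for some $t$.

**Almost all priors.** The priors form an exponential family whose natural parameter $\alpha$ ranges over an open convex set. After the change of variables $\Psi$, each density in (2) has at a point $x$ the form
$$Z(\alpha)^{-1}\int e^{\langle\alpha,T\rangle}\,d\lambda_x,$$
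where the measure $\lambda_x$ does not depend on $\alpha$. For almost every $x$, the integral is finite at all rational $\alpha$. By convexity it is then finite at all $\alpha$, and hence analytic. On a set of $x$ of positive measure, the left side of (2) is thus an analytic function of $\alpha$ that is not identically zero. By Fubini's theorem, (2) fails for almost every $\alpha$.

**Sparse shifts.** Fix such an $\alpha$ and any baseline. The law of $(\mu_a,\mu_b,\mu_S)$ is a mixture over the sets of redrawn nodes. The density $g_q$ of its absolutely continuous part is therefore polynomial in $q$, and equals $f_{abS}$ at $q=(1,\dots,1)$.

Under conditional independence, the law is a product of the law of $\mu_S$ and two kernels. Its absolutely continuous part is the product of their absolutely continuous parts. So $g_q$ and its own marginals satisfy (2). The left side of that identity is polynomial in $q$. At $q=(1,\dots,1)$, it is nonzero on a set of $x$ of positive measure. By Fubini's theorem, independence fails for almost every $q$.

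Finally, for $u\in\mathrm{an}(v)$ the derivative of $\mu_v$ in $\theta_u$ is nonzero at $\theta^*$, and hence at almost every baseline. Whenever $u$ is redrawn, $\mu_v$ is then described by a nonconstant polynomial in the redrawn parameters. Its level sets are null, which gives Assumption 4.2. □

### C.2 Proof of Theorem 4.5

**Ancestors.** By Assumption 4.2, the baseline marginal is the unique atom of $\mu_v$. Almost surely, $\mu_v$ differs from it exactly when a node of $\mathrm{an}(v)$ is redrawn. If $u\in\mathrm{an}(v)$, a change in $\mu_u$ therefore implies a change in $\mu_v$. If $u\notin\mathrm{an}(v)$, the event that only $u$ is redrawn has positive probability, and it changes $\mu_u$ but not $\mu_v$.

**Pruning.** Let $S=\mathrm{an}(v)\setminus\{u,v\}$. If $u\to v$ is in $\bar G$, then $H$ contains $\mu_u\to\mu_v$ or $\mu_u\leftarrow\theta_u\to\mu_v$. The edge is kept by Assumption 4.3.

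Otherwise, $u\in\mathrm{an}(s)\setminus\{s\}$ for some $s\in\mathrm{bn}(v)$, and $s\in S$. For $x\in\mathrm{an}(s)$, we have $\mathrm{ex}_S(x)\subseteq\mathrm{an}(s)$. For $x\in\mathrm{an}(v)\setminus\mathrm{an}(s)$, Lemma A.1(a) gives $\mathrm{ex}_S(x)\cap\mathrm{an}(s)=\emptyset$. No chain as in Lemma A.2 can join $u$ to $v$, so the edge is removed by Theorem 3.3.

**Converse.** By Theorem 4.4, take independent binary models $M$ on $G$ and $M'$ on $G'$ that satisfy the assumptions. The unfaithful parameters of a categorical DAG model form a null set [Meek, 1995]. With generic baselines, both joint distributions are therefore faithful in almost every context.

Since $G'\subseteq\bar G$, Theorem 3.5 simulates $M'$ on $G$, with auxiliary laws $\nu_v$. Likewise it simulates $M$ on $G'$, with auxiliary laws $\nu'_v$. On $G$, run three independent components: $M$, the simulation of $M'$, and noise with laws $\nu'_v$. On $G'$, run the simulation of $M$, the model $M'$, and noise with laws $\nu_v$. After ordering coordinates, both models have marginals
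$$\mu_v\otimes\mu'_v\otimes\nu_v\otimes\nu'_v .$$

In both, the mechanism at $v$ is determined by $(\theta_v,\theta'_v)$ and is redrawn when either part is. As $G$ and $G'$ have the same ancestors, Assumptions 2.1 and 4.2 hold. Adjoining an independent system of variables cannot remove a conditional dependence. So Assumption 4.3 and ordinary faithfulness are inherited from $M$ on $G$, and from $M'$ on $G'$. □

## D Proof of Theorem 6.1

**Upper bound.** If each ancestor of $v$ has a unique directed path to $v$, then $\mathrm{ex}(v)=\{v\}$ and $\mathrm{bn}^*(v)=\mathrm{pa}(v)$. An inflated node therefore requires two distinct, internally disjoint directed paths from some $w$ to some $z$, followed by a possibly trivial path from $z$ to $v$.

Such a configuration on $k$ nodes has $k$ edges. Given its node set, it is determined by the position of $z$ and an assignment of the nodes between $w$ and $z$ to the two paths. This leaves fewer than $2^k$ choices. Among the first $l$ nodes, the expected number of inflated ones is thus at most
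$$\sum_k\binom lk2^k(c/p)^k\le e^{2cl/p}.$$
Taking $l=p$ gives the first claim. For $c=\gamma\log p$ and $l\le xp$ with fixed $x<1/(2\gamma)$, the bound is $o(p)$.

**Lower bound.** Let $1/(2\gamma)<x<1$, and choose $\delta>0$ with $x-3\delta>1/(2\gamma)$. We show that each $v\ge xp$ is inflated with probability $1-o(1)$, uniformly in $v$.

Reveal the edges into $v$. With high probability, $v$ has $o(p)$ parents, and two of them, $u_1$ and $u_2$, exceed $v-\delta p$. For each $u_i$, scan the earlier nodes in decreasing order to find its ancestors. With $k$ ancestors found, the waiting time for the next is geometric, with mean
$$\frac1{1-(1-c/p)^k}\le1+\frac p{ck}.$$
The time to find $\lceil\sqrt p\rceil$ ancestors has mean at most $(1+o(1))p/(2\gamma)$ and standard deviation $O(p/c)$. By Chebyshev's inequality, with high probability both $u_i$ have that many ancestors beyond position $\delta p$.

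Choose disjoint subsets of size $\lfloor\sqrt p/2\rfloor$ from these two ancestor sets. Each of the first $\lfloor\delta p\rfloor$ nodes independently has edges into both subsets with probability $(1+o(1))c^2/(4p)$. Since $c\to\infty$, the nodes $u_1$ and $u_2$ share an ancestor with high probability.

By Lemma A.1(d), one of them then lies in $\mathrm{ex}(v)$, and all of its parents are parents of $v$ in $\bar G$. With high probability, each $u_i$ has a parent outside $\mathrm{pa}(v)$, because there are $\Theta(p)$ candidates and $c\to\infty$. So $v$ is inflated. Letting $x$ approach $1/(2\gamma)$ in both bounds completes the proof. □
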